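\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Second-Moment Proof that Network Cross-Validation Does Not
Underestimate the Number of Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network cross-validation (NCV), due to Chen and Lei, selects the number of
communities in a stochastic block model by predicting held-out blocks of the
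adjacency matrix. Their main theorem bounds the validation loss from below when
the candidate number is too small, and from above when it is correct. We give a
short proof of the whole theorem that uses only the pigeonhole principle, the
Cauchy--Schwarz inequality and second moments. The resulting bounds are sharper
than the original ones. They show that any approximately consistent recovery
method prevents under selection, whatever its rate, once the expected degree
diverges.
\end{abstract}

\section{Introduction}\label{sec:intro}

The stochastic block model \citep{Holland83} describes a network whose nodes
fall into $K$ hidden communities. Most methods for fitting it take $K$ as an
input, so in practice $K$ has to be chosen from the same single network.
\citet{ChenLei} proposed \emph{network cross-validation} (NCV) for this task.
Their main result, Theorem~2 of the arXiv version, compares the validation loss
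of a fitted model with that of the true edge probabilities. It is the basis of
their guarantee that NCV rarely selects too few communities.

The original proof has three cases. For a candidate below $K$, it finds two
large sets of node pairs that the fitted model merges, pools their empirical
edge densities, and estimates three resulting sums with Bernstein's inequality.
One configuration of the labels is written out and the others are left to the
reader. For the correct candidate, exact and approximate recovery are treated
separately.

Later work has mostly studied other ways of splitting the data. Guarantees
against under selection were obtained by \citet{LLZ} for edge sampling, when the
expected degree grows faster than $\log n$, by \citet{CSC} for overlapping
subnetworks, and by \citet{WW} for data fission, when the expected degree grows
faster than $\sqrt n$. \citet{YCY25,YCY26} add a penalty to edge sampling and
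exclude over selection as well. The closest of these to our argument is
Proposition~1 of \citet{YCY25}. It derives selection consistency from upper and
lower bounds on the squared error of the fitted probabilities, which must then
be verified for each model.

In this paper we also reduce the problem to that squared error, and we bound it
by two elementary observations. First, if a fold is divided into groups with one
node from each community, then a model with fewer than $K$ labels gives two nodes
of every group the same predictions. This yields a deterministic lower bound,
with no empirical densities and no configurations to distinguish. Second,
misclassified nodes affect the fitted block probabilities only through their
number and their total degree. One application of Cauchy--Schwarz bounds this
total, however the nodes depend on the data, and settles exact and approximate
recovery together. The proof of the main theorem needs no exponential
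inequality, no union bound over labelings and no random matrix estimate.

The reduction itself is the classical hold-out argument, in which one expands
the square and conditions on the fitting data \citep[Chapter~7]{GKKW}. For
networks it also appears in \citet{GaoMa}. The grouping of testing pairs by true
and fitted labels, and the idea of applying the pigeonhole principle to the
labels, are taken from \citet{ChenLei}. Our contribution lies in the two
observations above and in the shorter proof that they allow.

Section~\ref{sec:ncv} recalls the method and states the results.
Section~\ref{sec:discussion} discusses two extensions. The main theorem is proved
in Appendix~\ref{app:main}. Appendix~\ref{app:spectral} treats spectral
clustering, so that the corollary on under selection is also self-contained.

\section{Network cross-validation under the stochastic block model}
\label{sec:ncv}

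Let $g\in\{1,\dots,K\}^n$ be the membership vector, let $B\in[0,1]^{K\times K}$
be symmetric, and put $P_{ij}=B_{g_ig_j}$. The adjacency matrix $A$ is symmetric
with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent
Bernoulli$(P_{ij})$ variables. We write $W=A-\E A$. The spectral and Frobenius
norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\subsection{Splitting and estimation}

Fix $V\ge2$. Independently of $A$, divide the nodes uniformly at random into
folds $\N_1,\dots,\N_V$ whose sizes differ by at most one. For a fold $\N$, the
\emph{fitting matrix} $A^{(1)}$ consists of the rows of $A$ outside $\N$. Given a
candidate $\tilde K$, an \emph{estimator} is a pair
\[
\hat g\in\{1,\dots,\tilde K\}^n,\qquad \hat B\in\mathbb R^{\tilde K\times\tilde K},
\]
computed from the split and $A^{(1)}$, possibly with independent randomization.
Its predictions are $\hat P_{ij}=\hat B_{\hat g_i\hat g_j}$.

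For a labeling $h$, let $\U_{kl}(h)$ be the set of pairs $(i,j)$ with
$i\notin\N$, $h_i=k$ and $h_j=l$, where for $k=l$ we also require that $j\in\N$
or $j>i$. No unordered pair is represented twice in this set. The plug-in
estimator of \citet{ChenLei} is
\begin{equation}\label{eq:plugin}
\hat B_{kl}=\frac1{|\U_{kl}(\hat g)|}\sum_{(i,j)\in\U_{kl}(\hat g)}A_{ij},
\end{equation}
with an empty average read as zero. It need not be symmetric.

One choice of $\hat g$ is \emph{spectral clustering}. It applies $k$-means, with
$\tilde K$ centers, to the rows of the $n\times\tilde K$ matrix $\hat U$ of
leading right singular vectors of $A^{(1)}$. Any solution whose objective is
within a fixed factor $\kappa$ of the minimum is allowed.

\subsection{Validation}

Let $\hat P^{(v)}$ be the predictions for fold $\N_v$. The validation loss and
its counterpart for the true model are
\[
\hat L(A,\tilde K)=\sum_{v=1}^V\sum_{i,j\in\N_v,\,i\ne j}
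(A_{ij}-\hat P^{(v)}_{ij})^2,
\qquad
L(A)=\sum_{v=1}^V\sum_{i,j\in\N_v,\,i\ne j}(A_{ij}-P_{ij})^2 .
\]
NCV returns a minimizer $\hat K$ of $\hat L(A,\cdot)$ over a finite candidate set
$\mathcal K$.

\subsection{Theoretical results}

We let $n\to\infty$ with $K$ fixed, under the following conditions.
\begin{enumerate}
\item[(A1)] Every community has at least $\pi_0n$ nodes, where $\pi_0>0$ is
fixed.
\item[(A2)] $B=\rho_nB_0$, where $B_0\in[0,1]^{K\times K}$ is a fixed nonzero
symmetric matrix with distinct rows, and $n\rho_n\to\infty$.
\end{enumerate}
Since $B$ contains probabilities, $\rho_n=O(1)$. Chen and Lei assume in addition
that $B_0$ has positive entries and that $\rho_n=\Omega(\log n/n)$. Their
condition (A3) concerns degree parameters and holds trivially in this model.

\begin{definition}[Consistent recovery]
For $\tilde K=K$, let $\Ham(\hat g,g)$ be the number of nodes at which $\hat g$
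and $g$ differ, minimized over permutations of the labels. Given $\eta_n\to0$,
the labels are \emph{approximately consistent with rate $\eta_n$} if
$\PP\{\Ham(\hat g,g)\le\eta_nn\}\to1$ for each fold. They are \emph{exactly
consistent} if this holds with $\eta_n=0$.
\end{definition}

Approximate consistency with some rate is equivalent to $\Ham(\hat g,g)=o_P(n)$.
The first result is a qualitative form of a known fact
\citep{LeiRinaldo,ChenLei}. It plays no part in the main theorem.

\begin{theorem}[Spectral clustering]\label{thm:spectral}
Assume (A1)--(A2), and let $B_0$ be nonsingular. If $\|W\|=o_P(n\rho_n)$, then
spectral clustering with $\tilde K=K$ is approximately consistent. The condition
on $W$ holds whenever $\sqrt n\,\rho_n\to\infty$.
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Assume (A1)--(A2). There is a constant $c>0$, depending only on $\pi_0$, $B_0$
and $V$, for which the following hold.
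\begin{enumerate}
\item[(a)] If $\tilde K<K$, then every estimator $(\hat g,\hat B)$ satisfies
\[
\hat L(A,\tilde K)-L(A)\ge c(n\rho_n)^2-O_P(\rho_n).
\]
\item[(b)] If $\hat g$ is exactly consistent and $\hat B$ is given by
\eqref{eq:plugin}, then
\[
|\hat L(A,K)-L(A)|=O_P(\rho_n).
\]
\item[(c)] If $\hat g$ is approximately consistent with rate $\eta_n$ and
$\hat B$ is given by \eqref{eq:plugin}, then
\[
|\hat L(A,K)-L(A)|=O_P(\rho_n+n^2\rho_n^2\eta_n).
\]
\end{enumerate}
\end{theorem}

The three error terms stated by Chen and Lei are $O_P(1)$, $O_P(n\rho_n^{3/2})$
and $O_P(n\rho_n^{3/2}+n^2\rho_n\eta_n)$. Because $\rho_n=O(1)$ and
$n\rho_n^{1/2}\to\infty$, Theorem~\ref{thm:main} implies every part of their
theorem.

\begin{corollary}\label{cor:under}
Assume (A1)--(A2), let $K\in\mathcal K$, and let $\hat B$ be given by
\eqref{eq:plugin}. Then $\PP(\hat K<K)\to0$ in each of the following situations.
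\begin{enumerate}
\item[(a)] The labels are exactly consistent, or approximately consistent with
any rate.
\item[(b)] The labels come from spectral clustering, $B_0$ is nonsingular, and
$\sqrt n\,\rho_n\to\infty$.
\end{enumerate}
\end{corollary}

Indeed, in situation (a) Theorem~\ref{thm:main} gives
$\hat L(A,\tilde K)-\hat L(A,K)\ge(c-o_P(1))(n\rho_n)^2$ for each of the at most
$K-1$ candidates below $K$. Situation (b) reduces to (a) by
Theorem~\ref{thm:spectral}.

\begin{remark}
The argument for part (c) in the arXiv version of \citet{ChenLei} bounds the
loss difference by $O_P(n^2(\rho_n+\epsilon)\epsilon)$, where
$\epsilon=O_P(\rho_n^{1/2}/n+\eta_n)$ is the error in $\hat B$. This leaves a
term $n^2\eta_n^2$. Their stated bound absorbs it when $\eta_n=O(\rho_n)$, as in
their corollary, but not in general. The proof below covers every $\eta_n\to0$.
\end{remark}

\section{Discussion}\label{sec:discussion}

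Two extensions follow from Theorem~5.2 of \citet{LeiRinaldo}, which states the
following. If a graph has independent edges, $n\max_{i,j}\E A_{ij}\le d$ and
$d\ge c_0\log n$ with $c_0>0$, then for each $r>0$ there is $C=C(r,c_0)$ such that
$\|A-\E A\|\le C\sqrt d$ with probability at least $1-n^{-r}$. In particular,
\begin{equation}\label{eq:LR}
\|W\|=O_P(\sqrt{n\rho_n})\qquad\text{when }\rho_n=\Omega(\log n/n).
\end{equation}
None of the results in Section~\ref{sec:ncv} depends on this estimate.

\paragraph{Sparser networks}
By \eqref{eq:LR} and Theorem~\ref{thm:spectral}, Corollary~\ref{cor:under}(b)
holds for all $\rho_n=\Omega(\log n/n)$. Thus NCV with spectral clustering does
not need the original restriction $\sqrt n\,\rho_n\to\infty$. It avoids under
selection throughout the range that \citet{LLZ} obtained for edge sampling.

\paragraph{Estimators that see the testing edges}
In NCV the estimator never uses the testing edges, and the original proof relies
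on this for $\hat g$. Our proof of part (a) already allows $\hat B$ to depend on
all of $A$. When $\rho_n=\Omega(\log n/n)$, so may $\hat g$. In the notation of
Appendix~\ref{app:main}, independence is needed there only to bound $Z$. A cell
$C$ formed from classes $I$ and $J$ always satisfies
$W_C^2\le\|W\|^2|I||J|\le2\|W\|^2|C|$. Hence $Z\le2K^4\|W\|^2=o_P((n\rho_n)^2)$
by \eqref{eq:LR}, and part (a) holds with $c/2$ in place of $c$.

\appendix
\section{Proofs}

Write $\rho=\rho_n$ and $\eta=\eta_n$. Let $m$ be the smallest number of nodes
that a fold shares with a community. Each of these $KV$ counts is
hypergeometric, with mean at least $\pi_0\lfloor n/V\rfloor$ and variance at most
$n$. By Chebyshev's inequality,
\begin{equation}\label{eq:m}
\PP\{m\ge\pi_0n/(2V)\}\to1 .
\end{equation}
Moment bounds are converted to $O_P$ bounds by Markov's inequality. They are
always computed before any event of vanishing probability is discarded.

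\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $V$ is fixed, it is enough to bound the contribution $\Delta$ of one fold
$\N$ to $\hat L(A,\tilde K)-L(A)$. Put
\[
\mathcal T=\{(i,j)\in\N^2:i\ne j\},\qquad D=\hat P-P,\qquad
R=\sum_{(i,j)\in\mathcal T}D_{ij}^2 .
\]
The value of $(g_i,\hat g_i)$ divides $\N$ into at most $K^2$ classes. The
nonempty sets $C=(I\times J)\cap\mathcal T$, where $I$ and $J$ are classes, divide
$\mathcal T$ into at most $K^4$ \emph{cells}. On each cell $D$ has a constant
value $D_C$. With $W_C=\sum_{(i,j)\in C}W_{ij}$, expanding the squares gives
$\Delta=R-2\sum_CD_CW_C$. Since $2|D_CW_C|\le\frac12|C|D_C^2+2W_C^2/|C|$,
\[
|\Delta-R|\le\tfrac12R+2Z,\qquad\text{where } Z=\sum_C\frac{W_C^2}{|C|}.
\]
Condition on the split and on $\hat g$. The cells are then fixed, and the edges
inside $\N$ keep their original distribution. Each edge occurs at most twice in
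$W_C$, so $W_C$ has mean zero and variance at most $2\rho|C|$. Thus
$\E Z\le2K^4\rho$, and
\begin{equation}\label{eq:reduce}
\tfrac12R-O_P(\rho)\le\Delta\le\tfrac32R+O_P(\rho).
\end{equation}
It remains to bound $R$.

\textbf{Case 1: $\tilde K<K$.}
Let $\delta>0$ be the smallest $\ell_\infty$ distance between two rows of $B_0$.
Choose $m$ disjoint groups in $\N$, each consisting of one node from every
community. Every group contains two nodes $i,i'$ with $\hat g_i=\hat g_{i'}$.
Take $l$ with $|B_{g_il}-B_{g_{i'}l}|\ge\delta\rho$. As $g_i\ne g_{i'}$, community
$l$ has at least $m-1$ nodes $j$ in $\N\setminus\{i,i'\}$. For each of them
$\hat P_{ij}=\hat P_{i'j}$, and so
\[
D_{ij}^2+D_{i'j}^2\ge\tfrac12(D_{ij}-D_{i'j})^2
=\tfrac12(P_{ij}-P_{i'j})^2\ge\tfrac12\delta^2\rho^2 .
\]
Different groups use different rows of $D$. Therefore
$R\ge\frac12m(m-1)\delta^2\rho^2$, and part (a) follows from \eqref{eq:m} and
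\eqref{eq:reduce}.

\textbf{Case 2: $\tilde K=K$.}
Permute the fitted labels so that $S=\{i:\hat g_i\ne g_i\}$ has
$\Ham(\hat g,g)$ elements. This leaves $\hat P$ unchanged, and $|S|\le\eta n$ with
probability tending to one. Call a pair $(i,j)$ \emph{bad} if $i\in S$ or
$j\in S$. There are at most $2n|S|$ bad pairs.

The variable $y_i=\sum_{j=1}^n(A_{ij}+\rho)$ has mean at most $2n\rho$ and
variance at most $n\rho$, so $\E\sum_iy_i^2=O(n^3\rho^2)$. By Cauchy--Schwarz,
however $S$ depends on $A$,
\begin{equation}\label{eq:bad}
\sum_{(i,j)\text{ bad}}(A_{ij}+\rho)\le2\sum_{i\in S}y_i
\le2\Big(|S|\sum_{i=1}^ny_i^2\Big)^{1/2}=O_P(n^2\rho\sqrt\eta).
\end{equation}
Fix $k,l$. The sets $\hat\U=\U_{kl}(\hat g)$ and $\U=\U_{kl}(g)$ differ only in
bad pairs, so
\[
|\hat\U|\,|\hat B_{kl}-B_{kl}|
=\Big|\sum_{(i,j)\in\hat\U}(A_{ij}-B_{kl})\Big|
\le\Big|\sum_{(i,j)\in\U}W_{ij}\Big|+\sum_{(i,j)\text{ bad}}(A_{ij}+\rho).
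\]
Given the split, $\U$ is fixed, and the sum over $\U$ has mean zero and variance
at most $n^2\rho$. Moreover $\U$ has at least $m^2$ pairs with $j\in\N$, so
$|\hat\U|\ge m^2-2n|S|$. By \eqref{eq:m} and $\eta\to0$, this is at least a
positive constant times $n^2$ with probability tending to one. Together with
\eqref{eq:bad}, these bounds give
\[
\epsilon:=\max_{k,l}|\hat B_{kl}-B_{kl}|=O_P(\sqrt\rho/n+\rho\sqrt\eta).
\]
Finally, $|D_{ij}|\le\epsilon+|B_{\hat g_i\hat g_j}-B_{g_ig_j}|$. The last term is
at most $\rho$, and it vanishes unless $(i,j)$ is bad. Hence
\[
R\le2n^2\epsilon^2+4n|S|\rho^2=O_P(\rho+n^2\rho^2\eta).
\]
By \eqref{eq:reduce} this proves part (c). Part (b) is the case $\eta=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}

The argument follows the usual route from subspace perturbation to $k$-means
\citep{RCY,LeiRinaldo}. The use of a squared matrix in the last step is also
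standard; compare \citet{RCY}.

\begin{proof}
Let $G$ be the $n\times K$ matrix whose $i$th row is the standard basis vector
$e_{g_i}$, and let $G^{(1)}$ consist of its rows outside the fold. Put
$P^{(1)}=G^{(1)}BG^T$. Then
$\theta:=\|A^{(1)}-P^{(1)}\|\le\|W\|+\rho=o_P(n\rho)$, where the term $\rho$
accounts for the diagonal. Let $H$ and $\hat H$ be the orthogonal projections
onto the vectors that are constant on the true and on the fitted communities,
respectively. Let $\Pi=\hat U\hat U^T$, and write $\sigma_k$ for the $k$th largest
singular value.

Both $G$ and $G^{(1)}$ have orthogonal columns of length at least $\sqrt m$, so
$\|P^{(1)}x\|\ge m\rho\,\sigma_K(B_0)\|Hx\|$ for every $x$. As $P^{(1)}$ has rank
at most $K$,
\[
m\rho\,\sigma_K(B_0)\,\|H(I_n-\Pi)\|\le\|P^{(1)}(I_n-\Pi)\|
\le\sigma_{K+1}(A^{(1)})+\theta\le2\theta .
\]
The projections $H$ and $\Pi$ have rank $K$. Hence, by \eqref{eq:m},
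\[
\|H-\Pi\|_F^2=2K-2\tr(H\Pi)=2\|H(I_n-\Pi)\|_F^2\le2K\|H(I_n-\Pi)\|^2=o_P(1).
\]

With centers at the cluster means, the $k$-means objectives of $\hat g$ and $g$
are $\|(I_n-\hat H)\Pi\|_F^2$ and $\|(I_n-H)\Pi\|_F^2$. The second is at most
$\|H-\Pi\|_F^2$, and the first is at most $\kappa$ times the second. Since $G=HG$
and $\|G\|\le\sqrt n$,
\[
\|G-\hat HG\|_F\le\sqrt n\,\|(I_n-\hat H)H\|_F
\le\sqrt n\,(1+\sqrt\kappa)\|H-\Pi\|_F=o_P(\sqrt n).
\]
Row $i$ of $\hat HG$ depends on $i$ only through $\hat g_i$. Let
$e_{\tau(\hat g_i)}$ be a basis vector nearest to it, and define $\tau$
arbitrarily on unused labels. Distinct basis vectors are $\sqrt2$ apart, so each
node with $\tau(\hat g_i)\ne g_i$ contributes at least $1/2$ to
$\|G-\hat HG\|_F^2$. There are therefore $o_P(n)$ such nodes. When there are fewer
than $\pi_0n$, the map $\tau$ is onto by (A1), and so is a permutation. Thus
$\Ham(\hat g,g)=o_P(n)$.

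For the last assertion, if $i\ne k$ then $(W^2)_{ik}=\sum_jW_{ij}W_{jk}$ is a sum
of independent centered terms, and its second moment is at most $n\rho^2$. The
second moment of $(W^2)_{ii}=\sum_jW_{ij}^2$ is at most $n^2\rho^2+n\rho$.
Consequently
\[
\E\|W\|^4\le\E\|W^2\|_F^2\le2n^3\rho^2+n^2\rho .
\]
So $\|W\|=O_P(n^{3/4}\rho^{1/2})$, which is $o_P(n\rho)$ when
$\sqrt n\,\rho\to\infty$.
\end{proof}

\end{document}
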